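\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newcommand{\alg}{Dyn-D$^2$P}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mut}{\mu_{tot}}

\newtheorem{Thm}{Theorem}
\newtheorem{Def}{Definition}
\newtheorem{Lem}{Lemma}
\newtheorem{Ass}{Assumption}
\newtheorem{Rem}{Remark}
\newtheorem{Pro}{Proposition}

\title{Dyn-D$^2$P Revisited: A Short Proof of the Utility Guarantee for\\ Dynamic Differentially Private Decentralized Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The utility bound of Zhu \textit{et al.}\ (2025) for {\alg}, a differentially private Push-Sum method with dynamic clipping bounds and noise levels, rests on an imported geometric convergence estimate for time-varying directed networks. In this paper, we prove the bound from first principles in about a page, under the same assumptions. The weighted consensus error sums to zero over the nodes, so it is bounded by a contracted, delayed copy of itself plus the recent updates. One triangle inequality in time then controls its sum of squares. We also show by counterexamples that two points of the original statement are false as printed. First, its explicit network constants need the dynamic diameter in place of the diameter of the union graphs, a correction that excludes no network. Second, its privacy clause treats a central limit approximation as exact. We prove that clause, with the original noise scale, when $\epsilon\le6$, $\delta\le\epsilon/1000$ and the per-step budgets are small.
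\end{abstract}

\section{Introduction}
In decentralized learning, $n$ nodes with $J$ records each train a common model by exchanging messages with their neighbors. The task is the non-convex problem
\begin{equation}\label{problem}
\min_{x\in\R^d} f(x)\triangleq\frac1n\sum_{i=1}^n f_i(x),
\qquad f_i(x)=\frac1J\sum_{j=1}^J f_i(x;j),
\end{equation}
where $f_i(x;j)$ is the loss on record $j$ of node $i$. Since the messages can reveal the records, the nodes clip their gradients and add Gaussian noise to obtain differential privacy (DP). Zhu \textit{et al.}~\cite{zhu} proposed {\alg}, which lets the clipping bound and the noise level change during training and runs over time-varying directed networks. Their main theorem~\cite[Theorem~1]{zhu} bounds the average squared gradient norm for arbitrary schedules of the two parameters.

The difficulty in that theorem is the consensus error, that is, the distance between the local models and their average. The original proof imports a node-wise, geometrically decaying bound for it from Assran \textit{et al.}~\cite{assran}. Bounds of this type go back to Nedi\'c and Olshevsky~\cite[Lemma~1]{no}, who approximate long matrix products by rank-one matrices and then estimate a ratio of two such approximations. With the imported bound in hand, one still has to split it in three, apply a weighted Cauchy--Schwarz lemma and exchange double sums. Yet the theorem needs only one number, the sum over time of the squared mean consensus error. This suggests a question: \textit{Can that sum be bounded directly, without any convergence theorem for products of stochastic matrices?}

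We show that it can. Our contributions are as follows.
\begin{itemize}
\item We give a self-contained proof of the utility bound for every admissible network, step size and schedule (c.f., Theorem~\ref{thm}). It consists of one deterministic lemma and one descent step. The lemma uses only the triangle inequality, and it replaces all three lemmas of~\cite{zhu} together with the theory behind the imported one.
\item We show that the original statement cannot be proved exactly as printed (c.f., Section~\ref{sec:counter}). Its network constants can fail unless the diameter parameter is large enough for information to cross the network. Its privacy clause can fail even for a single node.
\item We repair the privacy clause by a separate argument. In an explicit range of parameters, the original noise scale gives the claimed $(\epsilon,\delta)$-DP guarantee without any approximation (c.f., Proposition~\ref{pro:privacy}). The utility proof does not depend on this part.
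\end{itemize}

\section{Preliminary and Related Work}
\textbf{Differential privacy.}
We call two datasets adjacent if one arises from the other by replacing a record with a null record, whose loss is zero. Under this convention, a gradient clipped at $C$ has sensitivity $C$, which is the value used in~\cite{zhu}.

\begin{Def}[$(\epsilon,\delta)$-DP~\cite{dwork}]
A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(S')\in O]\le e^\epsilon\Pr[\mathcal M(S)\in O]+\delta$ for all adjacent $S,S'$ and all events $O$.
\end{Def}

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. In the Gaussian DP framework~\cite{dong}, a budget $(\epsilon,\delta)$ corresponds to the number $\mut>0$ that solves $\delta=\delta_\epsilon(\mut)$, where
\begin{equation}\label{curve}
\delta_\epsilon(\mu)=\Phi\Big(-\frac\epsilon\mu+\frac\mu2\Big)-e^\epsilon\,\Phi\Big(-\frac\epsilon\mu-\frac\mu2\Big).
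\end{equation}
The following classical inequality is used only for the repaired privacy clause.

\begin{Pro}[Gaussian hypercontractivity~\cite{nelson}]\label{pro:nelson}
Let $Z\sim\mathcal N(0,\mathbb I_d)$, $\|h\|_\alpha=(\E|h(Z)|^\alpha)^{1/\alpha}$ and $U_\rho h(z)=\E\,h(\rho z+\sqrt{1-\rho^2}Z)$. If $m\ge1$ and $\|h\|_2<\infty$, then $\|U_{1/\sqrt m}\,h\|_{m+1}\le\|h\|_2$.
\end{Pro}

\textbf{Consensus analysis of Push-Sum.}
Push-Sum is due to Kempe \textit{et al.}~\cite{kempe}. The analyses of its perturbed form on time-varying graphs in~\cite{no,nos,scutari,lin} all pass through geometric convergence of matrix products. The recent analysis of Nguyen and He~\cite{nguyen} likewise works with node-wise errors and a geometric rate.

The ingredients of our proof are known separately. Subtracting a constant from a positive stochastic matrix to get an $\ell_1$ contraction on zero-sum vectors is the classical argument of Markov and Doeblin (see~\cite{seneta}). Wang \textit{et al.}~\cite[Lemma~4.1]{wang26} recently used it to derive geometric mixing bounds for Push-Pull. Centering by the Push-Sum weights is applied to the gradient tracker by Liang \textit{et al.}~\cite{liang}. Absorbing a delayed sequence into its own norm comes from the small-gain analysis of Nedi\'c \textit{et al.}~\cite{nos}, and the lower bound on the weights is as in~\cite{no}. The descent step is standard~\cite{ghadimi}, with the clipping bias treated as in~\cite{du,zhu}. What we add is the combination: in the weighted variable and the $\ell_1$ norm, a single positive matrix product already contracts, so longer products never have to be studied.

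\textbf{Privacy accounting with dynamic noise levels.}
For steps with Gaussian budgets $\mu_k$ and sampling rate $1/J$, Zhu \textit{et al.}\ take the total budget to be $\frac1J(\sum_k(e^{\mu_k^2}-1))^{1/2}$. Du \textit{et al.}~\cite[Corollary~1]{du} derive this formula as a limit, and such limits are known to underestimate the privacy loss at finite horizons~\cite{gopi}. Our repair follows the moments accountant of Abadi \textit{et al.}~\cite{abadi}. Its reduction to three Gaussians is in the spirit of Wang \textit{et al.}~\cite{wbk}, and its conversion from moments to $\delta$ is a simplified form of that of Canonne \textit{et al.}~\cite{cks}.

\section{Algorithm Description}
In this section, we recall the setting of~\cite{zhu} and the general form of their method for Problem~\eqref{problem}, which is given as Algorithm~\ref{algo}.

\textbf{Network model.}
At iteration $k$, the nodes mix their variables with a non-negative matrix $P^k\in\R^{n\times n}$. The graph $\mathcal G^k$ has an edge from $j$ to $i$ when $P^k_{i,j}>0$. Every node has a self-loop, and $\beta>0$ denotes the smallest non-zero mixing weight over all iterations.

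\begin{Ass}[Mixing matrix]\label{a1}
Every column of every $P^k$ sums to $1$.
\end{Ass}

\begin{Ass}[$B$-strongly connected]\label{a2}
For some positive integers $B,\Delta$ and every $l\ge0$, the union of the block of graphs $\mathcal G^{lB},\dots,\mathcal G^{(l+1)B-1}$ is strongly connected with diameter at most $\Delta$.
\end{Ass}

\begin{algorithm}[t]
\caption{General form of {\alg}~\cite[Algorithm~2]{zhu}}\label{algo}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_i^0=z_i^0\in\R^d$, $w_i^0=1$, step size $\gamma>0$, horizon $K$, clipping bounds $C_k>0$ and noise levels $\sigma_k=\tilde\sigma\tilde\sigma_k>0$.
\FOR{$k=0,\dots,K-1$, at each node $i$,}
\STATE Draw $\xi_i^k$ uniformly from $\{1,\dots,J\}$ and $N_i^k\sim\mathcal N(0,\mathbb I_d)$, independently of everything else.
\STATE $g_i^k=\mathrm{Clip}(\nabla f_i(z_i^k;\xi_i^k);C_k)$, where $\mathrm{Clip}(v;C)=v\min\{1,C/\|v\|\}$.
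\STATE $u_i^k=g_i^k+\sigma_kN_i^k$.
\STATE $x_i^{k+1}=\sum_jP^k_{i,j}(x_j^k-\gamma u_j^k)$, \quad $w_i^{k+1}=\sum_jP^k_{i,j}w_j^k$, \quad $z_i^{k+1}=x_i^{k+1}/w_i^{k+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Network constants.}
We call a positive integer $\tau$ a \emph{window} if, for every $k\ge0$, all entries of $P^{k+\tau-1}\cdots P^k$ are positive. The smallest window is known as the dynamic diameter~\cite{kuhn}. Given a window, we set
\begin{equation}\label{constants}
\eta=\beta^\tau,\qquad q=(1-n\eta)^{\frac1{\tau+1}},\qquad \varPsi=\frac{2\tau(1-q)}{n\eta^2}.
\end{equation}
Every entry of such a product is at least $\eta$ and its columns sum to $1$. Hence $n\eta\le1$ and $q\in[0,1)$.

\textbf{Noise scale.}
Throughout, the noise scale is the one prescribed in~\cite{zhu}:
\begin{equation}\label{scale}
\tilde\sigma=\frac1{J\mut}\sqrt{2\sum_{k=0}^{K-1}\frac{C_k^2}{\tilde\sigma_k^2}}.
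\end{equation}
In terms of the per-step budgets $\mu_k=C_k/\sigma_k$, this says $\sum_k\mu_k^2=J^2\mut^2/2$.

\section{Theoretical Analysis}
We begin with privacy. If every $\mu_k\le1$, then $J^{-2}\sum_k(e^{\mu_k^2}-1)\le2J^{-2}\sum_k\mu_k^2=\mut^2$, so the limit formula of Du \textit{et al.}\ stays within the budget. This is what the privacy argument in~\cite{zhu} verifies. It does not imply $(\epsilon,\delta)$-DP (c.f., Section~\ref{sec:counter-privacy}), but a stronger bound on $\mu_k$ does.

\begin{Pro}[Privacy guarantee]\label{pro:privacy}
Let $0<\epsilon\le6$ and $0<\delta\le\epsilon/1000$, and suppose that $\mu_k^2\le\mut^2/(42\epsilon)$ for all $k$. With the noise scale~\eqref{scale}, the collection of all messages and iterates of Algorithm~\ref{algo} is $(\epsilon,\delta)$-DP with respect to the dataset of each node. If the noise is then doubled, the guarantee also covers the replacement of a record by an arbitrary one.
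\end{Pro}
\begin{proof}
See Appendix~\ref{app:privacy}.
\end{proof}

For equal per-step budgets, the condition on $\mu_k$ reads $K\ge21\epsilon J^2$, which has the same form as the condition in~\cite[Theorem~1]{abadi}. None of these restrictions is needed for utility, where we use only the remaining assumptions of~\cite{zhu}.

\begin{Ass}[Smoothness and bounded gradients]\label{a3}
Each $\nabla f_i$ is $L$-Lipschitz, $\|\nabla f_i(x;j)\|\le\varLambda$ for all $i,j,x$, and $f^*=\inf f$ is finite.
\end{Ass}

A bar denotes the average over the nodes, as in $\bar x^k=\frac1n\sum_ix_i^k$. Let $\mathcal P_i^k(C_k)$ be the clipping probability, that is, the fraction of records $j$ with $\|\nabla f_i(z_i^k;j)\|>C_k$. The privacy noise term and the bias term are
\[
T_1=\frac1K\sum_{k=0}^{K-1}\frac{C_k^2}{\tilde\sigma_k^2}\cdot\frac1K\sum_{k=0}^{K-1}\tilde\sigma_k^2,
\qquad
T_2=2\,\E\Big[\frac1K\sum_{k=0}^{K-1}\varLambda\|\nabla f(\bar x^k)\|\cdot\frac1n\sum_{i=1}^n\mathcal P_i^k(C_k)\Big].
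\]

\begin{Thm}[Model utility]\label{thm}
Let Assumptions~\ref{a1}--\ref{a3} hold. For every window $\tau$, Algorithm~\ref{algo} with the noise scale~\eqref{scale} satisfies
\begin{equation}\label{utility}
\begin{aligned}
\frac1K\sum_{k=0}^{K-1}\E\|\nabla f(\bar x^k)\|^2
\le{}&\frac{2(f(\bar x^0)-f^*)}{\gamma K}+\frac{L^2\varPsi^2\sum_{i=1}^n\|x_i^0\|^2}{(1-q)^2nK}\\
&+\frac{\gamma^2L^2\varPsi^2}{(1-q)^2}\cdot\frac1K\sum_{k=0}^{K-1}\frac1n\sum_{i=1}^n\E\|g_i^k\|^2
+\frac{\gamma L}K\sum_{k=0}^{K-1}\E\|\bar g^k\|^2\\
&+\Big(\frac{2\gamma^2KL^2\varPsi^2d}{(1-q)^2J^2\mut^2}+\frac{2\gamma KLd}{nJ^2\mut^2}\Big)T_1+T_2 .
\end{aligned}
\end{equation}
Here $\varPsi<2/(\eta q^{\tau+2})$, where the right side is read as $+\infty$ if $q=0$. Moreover, $nB$ is always a window, and $\Delta B$ is a window if the graph sequence has period $B$.
\end{Thm}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

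\begin{Rem}[Comparison with the original bound]\label{rem}
The inequality of~\cite[Theorem~1]{zhu} is~\eqref{utility} with $3\varPsi^2$ in place of $\varPsi^2$. There, $q$ is given by~\eqref{constants} with $\tau=\Delta B$, and $\varPsi$ is some constant below $2\sqrt d/(\eta q^{\tau+2})$. Thus, whenever $\Delta B$ is a window, Theorem~\ref{thm} gives the original inequality and saves the factors $3$ and $\sqrt d$. This covers every network, since $\Delta$ is only an upper bound and one may always take $\Delta=n$. For static graphs and graphs of period $B$, such as those in the experiments of~\cite{zhu}, $\Delta$ need not be enlarged. Section~\ref{sec:counter-diameter} shows that in general it must be.
\end{Rem}

\section{Counterexamples}\label{sec:counter}
The two examples below explain our departures from the printed statement. Neither is used in the proofs.

\subsection{The Diameter of the Union Graphs Is Not Enough}\label{sec:counter-diameter}
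We use the star with a moving center of Avin \textit{et al.}~\cite{avin}. Let $n$ be large, and let the center $c_k$ cycle through $1,\dots,n-1$. The center gives weight $1/n$ to every node. Each other node keeps $1/2$ and gives $1/2$ to the center. Assumptions~\ref{a1} and~\ref{a2} hold with $B=1$, $\Delta=2$ and $\beta=1/n$, so the original constants in Remark~\ref{rem} satisfy $\varPsi/(1-q)=\mathcal O(n^3)$.

Take $d=1$, let $f_n(x;j)=\sin x$ for all $j$, and let all other losses be zero. Set
\[
x^0=0,\quad C_k=\tilde\sigma_k=1,\quad K=n^8,\quad J=n^4,\quad \mut=\sqrt2,\quad \gamma=n^{-5}.
\]
Then $L=\varLambda=\tilde\sigma=T_1=1$, $T_2=0$ and $f(\bar x^0)-f^*=1/n$. The original upper bound is therefore $\mathcal O(n^{-4})$.

A node $i\ne c_k$ has $w_i^{k+1}=w_i^k/2+w_{c_k}^k/n$. In any run of $n-1$ iterations the centers are distinct. So the largest weight among the nodes that have not yet been a center in that run is multiplied by at most $1/2+1/n\le3/4$ at each step. Hence $w_n^k\le n(3/4)^{n-1}$ for $k\ge n$.

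For such $k$, condition on $x^0,\dots,x^{k-1}$, which determine $g^0,\dots,g^{k-1}$. Then $z_n^k$ is Gaussian with standard deviation at least $\gamma/(2w_n^k)$, which is exponentially large in $n$. A Gaussian $X$ has $|\E\cos X|\le e^{-\mathrm{Var}(X)/2}$, so the conditional mean of $g_n^k=\cos z_n^k$ is at most $1/K$ in absolute value. Expanding the square gives $\E(\sum_{s<k}g_n^s)^2\le2K+n^2\le3K$ for all $k\le K$. It follows that
\[
\E(\bar x^k)^2\le\frac{2\gamma^2}{n^2}(3K+nK)=\mathcal O(n^{-3}).
\]
Since $f'(x)^2=n^{-2}\cos^2x\ge n^{-2}(1-x^2)$, the left side of~\eqref{utility} is $(1-o(1))n^{-2}$. This exceeds the original bound.

\subsection{The Privacy Clause Needs a Condition}\label{sec:counter-privacy}
Take $n=d=K=1$, $J=10$, $x^0=0$, $C_0=\tilde\sigma_0=1$, $\epsilon=1$ and $\mut=\sqrt2/10$. Then $\tilde\sigma=\mu_0=1$, and~\eqref{curve} gives $\delta<\Phi(-7)$. Let $S$ consist of null records, and let $S'$ have one of them replaced by a record with loss $\sin x$.

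The iterate $x^1$ reveals $u^0$. Its law is $\mathcal N(0,1)$ under $S$ and $0.9\,\mathcal N(0,1)+0.1\,\mathcal N(1,1)$ under $S'$. On the event $O=\{u^0>4.5\}$, the likelihood ratio is at least $e^4/10>e+1$. Therefore $\Pr_{S'}[O]-e^\epsilon\Pr_S[O]>\Phi(-4.5)>\delta$, and the algorithm is not $(\epsilon,\delta)$-DP.

\section{Conclusion}
We proved the utility bound of {\alg} from the triangle inequality and a descent step, with no convergence theory for matrix products. The proof applies to every network allowed by the original assumptions, and it gives the original constants whenever $\Delta B$ is a window. The privacy clause is false in general, and we established it in an explicit range of parameters. We have not tried to optimize that range.

\appendix
\begin{center}\LARGE\textbf{Appendix}\end{center}

\section{Proof of Theorem~\ref{thm}}\label{app:main}
For $v=(v_1,\dots,v_n)$ with $v_i\in\R^d$, write $|v|=\frac1n\sum_i\|v_i\|$, $(Av)_i=\sum_jA_{i,j}v_j$ and $(w^k\bar v)_i=w_i^k\bar v$. Assumption~\ref{a1} gives $\sum_iw_i^k=n$ and $\bar x^{k+1}=\bar x^k-\gamma\bar u^k$. By the triangle inequality,
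\begin{equation}\label{triangle}
|v-w^k\bar v|\le2|v|,\qquad\text{and}\qquad |Av|\le c|v|\ \text{ if $A$ is non-negative with all column sums $c$}.
\end{equation}
Sums over $k$ run from $0$ to $K-1$.

\subsection{Bounding accumulative consensus error}
\begin{Lem}\label{lem}
Let $D_k=\frac1n\sum_i\|z_i^k-\bar x^k\|$. For every window $\tau$ and any values of the updates $u^k$,
\[
\sum_kD_k^2\le\Big(\frac{2\tau}{n\eta^2}\Big)^2\Big(|x^0|^2+\gamma^2\sum_k|u^k|^2\Big).
\]
\end{Lem}

\begin{proof}
For $k\ge\tau$, the matrix $A^k=P^{k-1}\cdots P^{k-\tau}$ has entries at least $\eta$, so $w_i^k=(A^kw^{k-\tau})_i\ge n\eta$. For $k<\tau$, the self-loops give $w_i^k\ge\beta^k\ge\eta$. The weighted error $y^k=x^k-w^k\bar x^k$ has components $w_i^k(z_i^k-\bar x^k)$, and hence $D_k\le|y^k|/\eta$. It also satisfies $\sum_iy_i^k=0$ and
\[
y^{k+1}=P^ky^k+r^{k+1},\qquad r^{k+1}=-\gamma P^k(u^k-w^k\bar u^k).
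\]
Put $r^0=y^0$, and $y^k=r^k=0$ for $k<0$. By~\eqref{triangle}, $|r^0|\le2|x^0|$ and $|r^{k+1}|\le2\gamma|u^k|$.

Since $y^{k-\tau}$ sums to zero, $A^ky^{k-\tau}=(A^k-\eta\mathbf 1\mathbf 1^\top)y^{k-\tau}$. The matrix on the right is non-negative with column sums $1-n\eta$. Unrolling the recursion for $\tau$ steps, or back to time $0$ if $k<\tau$, we get from~\eqref{triangle} that
\[
|y^k|\le(1-n\eta)|y^{k-\tau}|+\sum_{s=0}^{\tau-1}|r^{k-s}|.
\]
Let $Y$ and $R$ be the Euclidean norms of the sequences $(|y^k|)_{0\le k<K}$ and $(|r^k|)_{0\le k<K}$. Delaying either sequence does not increase its norm, so the triangle inequality in $\R^K$ gives
\[
Y\le(1-n\eta)Y+\tau R .
\]
Thus $(\sum_kD_k^2)^{1/2}\le Y/\eta\le\tau R/(n\eta^2)$, and the bounds on $|r^k|$ finish the proof.
\end{proof}

\subsection{Proof of main result in Theorem~\ref{thm}}
\textbf{Descent.}
Let $G_k=\|\nabla f(\bar x^k)\|$ and $p_k=\frac1n\sum_i\mathcal P_i^k(C_k)$, and let $\E_k$ be the expectation given all draws before iteration $k$. Clipping changes a gradient only if its norm exceeds $C_k$, and then by at most $\varLambda$. Moving from $z_i^k$ to $\bar x^k$ changes $\nabla f_i$ by at most $L\|z_i^k-\bar x^k\|$. Hence $\|\E_k\bar u^k-\nabla f(\bar x^k)\|\le\varLambda p_k+LD_k$, and the $L$-smoothness of $f$ gives
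\[
\E_kf(\bar x^{k+1})\le f(\bar x^k)-\gamma G_k^2+\gamma G_k(\varLambda p_k+LD_k)+\frac{\gamma^2L}2\E_k\|\bar u^k\|^2 .
\]
Use $G_kLD_k\le\frac12G_k^2+\frac12L^2D_k^2$, take expectations, sum over $k$ and divide by $\gamma K/2$:
\begin{equation}\label{descent}
\frac1K\sum_k\E G_k^2\le\frac{2(f(\bar x^0)-f^*)}{\gamma K}+\frac{L^2}K\sum_k\E D_k^2+\frac{\gamma L}K\sum_k\E\|\bar u^k\|^2+T_2 .
\end{equation}
We have $|v|^2\le\frac1n\sum_i\|v_i\|^2$, and the noises are centered and independent. Together with~\eqref{scale}, this gives
\[
\E|u^k|^2\le\frac1n\sum_i\E\|g_i^k\|^2+d\sigma_k^2,\qquad
\E\|\bar u^k\|^2=\E\|\bar g^k\|^2+\frac{d\sigma_k^2}n,\qquad
\frac1K\sum_k\sigma_k^2=\frac{2KT_1}{J^2\mut^2}.
\]
Inserting Lemma~\ref{lem} and these relations into~\eqref{descent} yields~\eqref{utility}, because $2\tau/(n\eta^2)=\varPsi/(1-q)$.

\textbf{Constants.}
Since $n\eta=1-q^{\tau+1}\ge(\tau+1)q^\tau(1-q)$, for $q>0$ we get $\varPsi\le2\tau/((\tau+1)\eta q^\tau)<2/(\eta q^{\tau+2})$.

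Finally, fix a node and a starting time, and follow the set of nodes that its message has reached. This set never shrinks, because of the self-loops. Until it contains all nodes, it grows during each complete block of Assumption~\ref{a2}. Any $nB$ consecutive iterations contain $n-1$ complete blocks, so $nB$ is a window. If the graphs have period $B$, then any $B$ consecutive iterations add all out-neighbors of the set in the union graph, so $\Delta B$ is a window. \qed

\section{Proof of Proposition~\ref{pro:privacy}}\label{app:privacy}
\textbf{The target value of $\delta$.}
Let $\mu>0$ be such that $t=\epsilon/\mu-\mu/2>0$. Since $e^\epsilon\phi(t+\mu+s)=e^{-\mu s}\phi(t+s)$,
\begin{equation}\label{lower}
\delta_\epsilon(\mu)=\phi(t)\int_0^\infty e^{-s^2/2}\,e^{-ts}(1-e^{-\mu s})\,ds\ \ge\ \frac{\mu\,\phi(t)}{t(t+\mu)}\,e^{-3/t^2}.
\end{equation}
The inequality is Jensen's: the weight $e^{-ts}(1-e^{-\mu s})$ has mass $t^{-1}-(t+\mu)^{-1}$, and its second moment $2t^{-3}-2(t+\mu)^{-3}$ is at most $6/t^2$ times that mass.

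Let $\nu>0$ solve $\epsilon=2\nu+\nu^2/2$. Then $\epsilon/3\le\nu\le2$, and~\eqref{lower} gives $\delta_\epsilon(\nu)\ge\phi(2)e^{-3/4}\epsilon/24>\epsilon/1000\ge\delta$. The function $\delta_\epsilon$ is increasing, with derivative $\phi(\epsilon/\mu-\mu/2)$, so $\mut<\nu$. From now on let $\mu=\mut$, so that $\mu\le2$ and $2\le t\le\epsilon/\mu$. Then $m=3t/(2\mu)$ satisfies
\[
m\ge1\qquad\text{and}\qquad4m\mu_k^2\le1/7\quad\text{for all }k.
\]

\textbf{One step.}
Fix a node $i$ and two adjacent datasets for it, in either order, that differ in record~$1$. Condition on $u^0,\dots,u^{k-1}$, which determine $z_i^k$. Writing $\phi_a$ for the density of $\mathcal N(a,\mathbb I_d)$, the two conditional densities of $u_i^k/\sigma_k$ are
\[
\pi=\frac1J\sum_j\phi_{a_j},\qquad\pi'=\pi+\frac{\phi_b-\phi_{a_1}}J,
\qquad\text{where }\ \|a_j\|,\ \|b\|,\ \|b-a_1\|\le\mu_k .
\]
The same three bounds hold for an arbitrary replacement if the noise is doubled and we divide by $2\sigma_k$.

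Let $h_j=1+(\phi_b-\phi_{a_1})/(J\phi_{a_j})$. At each point, $\pi'/\pi$ is the convex combination of the $h_j$ with weights $\phi_{a_j}/(J\pi)$. By Jensen's inequality,
\begin{equation}\label{jensen}
\int\Big(\frac{\pi'}\pi\Big)^{m+1}\pi\le\frac1J\sum_j\E|h_j(a_j+Z)|^{m+1}.
\end{equation}
The function $M_v(z)=e^{\langle v,z\rangle-\|v\|^2/2}$ has Gaussian mean $1$ and satisfies $U_\rho M_v=M_{\rho v}$. With $v=\sqrt m(b-a_j)$ and $v'=\sqrt m(a_1-a_j)$, we therefore have
\[
h_j(a_j+\cdot)=U_{1/\sqrt m}\Big(1+\frac{M_v-M_{v'}}J\Big).
\]
On the segment from $v$ to $v'$, every point $\zeta$ has $\|\zeta\|^2\le4m\mu_k^2\le1/7$. There, the derivative of $\zeta\mapsto M_\zeta$ in a unit direction $\theta$ has squared $\|\cdot\|_2$-norm $e^{\|\zeta\|^2}(1+\langle\theta,\zeta\rangle^2)\le\frac76\cdot\frac87=\frac43$. Hence $\|M_v-M_{v'}\|_2^2\le\frac43m\mu_k^2$. By Proposition~\ref{pro:nelson}, the right side of~\eqref{jensen} is at most
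\[
\Big(1+\frac{4m\mu_k^2}{3J^2}\Big)^{(m+1)/2}\le\exp\Big(\frac{2m(m+1)\mu_k^2}{3J^2}\Big).
\]

\textbf{Composition.}
All messages and iterates are functions of $(u^0,\dots,u^{K-1})$. Given the past, the updates of the other nodes are independent of $u_i^k$ and have the same law under both datasets. So the likelihood ratio $\mathcal L$ of the whole sequence is the product of the ratios $\pi'/\pi$. Taking expectations under the first dataset, successive conditioning and $\sum_k\mu_k^2=J^2\mu^2/2$ give $\E\mathcal L^{m+1}\le e^{m(m+1)\mu^2/3}$.

It suffices to show that $\delta'=\E(\mathcal L-e^\epsilon)_+$ is at most $\delta$. From $1-e^{-s}\le s\le e^{ms}/(em)$ we obtain $(\mathcal L-e^\epsilon)_+\le\mathcal L^{m+1}e^{-m\epsilon}/(em)$. Substituting $m=3t/(2\mu)$ and $\epsilon=t\mu+\mu^2/2$ yields
\[
\delta'\le\frac{2\mu}{3et}\,e^{-3t^2/4-t\mu/4}.
\]
Divide by~\eqref{lower} and use $t+\mu\le te^{\mu/t}\le te^{t\mu/4}$, which holds as $t\ge2$. This gives
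\[
\frac{\delta'}\delta\le\frac{2}{3e\,\phi(0)}\;t\,e^{3/t^2-t^2/4}.
\]
The right side is decreasing for $t\ge2$ and is less than $0.96$ at $t=2$. Hence $\delta'\le\delta$. \qed

\end{document}
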